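# The Conductance Exponent of Two-Copy Markov Chain Samplers Is 4/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Diaconis-Holmes-Neal sampler speeds up the Metropolis algorithm on a path by running in opposite directions on two copies of the state space. This paper determines what samplers of this form can achieve in terms of conductance. For every finite irreducible reversible chain with conductance $\Phi$ and smallest stationary probability $\pi_{\min}$, there is a two-copy sampler which uses no edge more often than the given chain and mixes within $\Phi^{-4/3}(\Phi\pi_{\min})^{-o(1)}$ steps. The sampler depends on the whole chain. A Metropolis chain on the square grid shows that the exponent $4/3$ cannot be lowered.

## 1 Introduction

A lazy reversible chain with conductance $\Phi$ mixes within order $\Phi^{-2}\log(1/\pi_{\min})$ steps [14]. The square reflects diffusive behavior. Diaconis, Holmes, and Neal [6] removed it for the uniform distribution on a path by using two copies of the path, one for each direction. Hildebrand [8] analyzed their sampler for V-shaped and W-shaped probabilities, and Hildebrand and Lange [9] treated unimodal ones. At the end of [8], Hildebrand asks about wider classes of probabilities and about more than one dimension, where he suggests using more copies.

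If many copies are allowed, the square can always be removed. Chen, Lovász, and Pak [2] showed that every lift of a chain needs order $1/\Phi$ steps, and that some lift attains this up to logarithmic factors when mixing is measured by stopping rules. Their lift stores a path in its state. Jung, Shah, and Shin [10] reduced its size to about $1/\Phi$ transitions for each edge. In this paper, we shall ask what the original two copies can do for an arbitrary probability on an arbitrary graph.

Let $P$ be an irreducible chain on a set $X$ of $N\ge2$ points, reversible with respect to $\pi$. Put $Q(x,y)=\pi(x)P(x,y)$ for $x\ne y$, put $Q(x,x)=0$, and define

$$\Phi=\min_{0<\pi(U)\le 1/2}\frac{Q(U,X\setminus U)}{\pi(U)},\qquad L=\log\frac{100}{\Phi\,\pi_{\min}} .$$

Let $\tilde X=\{\pm1\}\times X$ and $\tilde\pi(\epsilon,x)=\pi(x)/2$. For $s=(\epsilon,x)$, write $\bar s=(-\epsilon,x)$. A *two-copy sampler for $P$* is a chain $\tilde P$ on $\tilde X$ such that $\tilde Q(s,s')=\tilde\pi(s)\tilde P(s,s')$ satisfies

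$$\tilde Q(s,s')=\tilde Q(\bar s',\bar s),\qquad \sum_{\epsilon,\epsilon'}\tilde Q((\epsilon,x),(\epsilon',y))\le Q(x,y)\quad(x\neq y).\tag{1}$$

The first condition is the skew detailed balance of Turitsyn, Chertkov, and Vucelja [15]; it makes $\tilde\pi$ stationary. The second says that no edge is used more often than under $P$. The Diaconis-Holmes-Neal sampler satisfies (1) if its random flips are made as separate steps.

Write $t_{\rm mix}$ for the number of steps after which the variation distance from stationarity is at most $1/4$ from every starting point. Throughout, $c$ and $C$ are positive absolute constants.

**Theorem 1** *Every finite irreducible reversible chain $P$ has a two-copy sampler with*
$$t_{\rm mix}\le \Phi^{-4/3}\exp\big(C(\log L)^2\big).$$

For example, suppose $P$ is the Metropolis algorithm on $\{1,\dots,n\}^d$ with $d$ fixed and $1/\pi_{\min}$ polynomial in $n$. Then the bound is $\Phi^{-4/3}n^{o(1)}$, whatever the number and shape of the valleys of $\pi$. Theorem 1 is an existence statement: the sampler uses all of $P$, and it may leave some edges unused.

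The next theorem shows that the exponent is sharp, already in two dimensions.

**Theorem 2** *Let $X=\{1,\dots,n\}^2$ with $n\ge4$. Let $\pi(x)$ be proportional to $n$ if $x$ is a boundary point with $x_1+x_2$ even, and to $1$ otherwise. The nearest neighbor Metropolis algorithm for $\pi$ has $\Phi\ge c/n$, and each of its two-copy samplers has $t_{\rm mix}\ge cn^{4/3}$. The same lower bound holds for every chain on $\tilde X$ which moves along grid edges, has stationary marginal $\pi$, and has no net stationary flow across any grid edge.*

Several ideas are borrowed. The blocks of Section 2 are a form of the tangles of Robertson and Seymour [13]. Lemma 2 is a weighted version, with no degree restriction, of the cluster splitting of Chuzhoy [4], and its first step adapts an argument from [3]. Trees of well-linked sets come from Chekuri and Chuzhoy [1], and crossbars appear in Chuzhoy and Tan [5]. Lemma 4 uses the cut-matching game of Khandekar, Rao, and Vazirani [12]. Lemma 6 passes from the inverse of the generator to a relaxation time, in the spirit of Eberle and Lörler [7]. The proof of Theorem 2 is related to the planar duality of Keller [11]. The main new step is Lemma 3, which produces the exponent $4/3$.

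## 2 Conventions and a Lemma Used in Several of the Proofs

For $U\subseteq S\subseteq X$, write $\partial_SU=Q(U,S\setminus U)$ and call this the *cut* of $U$ in $S$. The mass of a measure $\mu$ is $|\mu|$. A *part* of $\mu$ is a measure bounded above by $\mu$.

### 2.1 Flows

A *flow in $S$ from $\sigma$ to $\tau$* is a function $0\le F\le Q$ on $S\times S$ such that

$$m(x):=\sigma(x)+\sum_yF(y,x)=\tau(x)+\sum_yF(x,y).$$

Its *value* is $|\sigma|=|\tau|$. By the max-flow min-cut theorem, an acyclic flow between two measures of equal mass exists if $\sigma(U)-\tau(U)\le\partial_SU$ for all $U\subseteq S$. Flows in disjoint sets will be regarded as a single flow.

Start a walk with the measure $\sigma$. From $x$, let it move to $y$ with probability $F(x,y)/m(x)$ and stop with probability $\tau(x)/m(x)$. This defines the *path measure* of the flow. The paths are the excursions of a stationary chain from an extra point which receives $\tau$ and emits $\sigma$. Hence their last points have measure $\tau$, and read backward they form the walk of the reversed flow. They use the edge $(x,y)$ a total of $F(x,y)$ times in each connected component of $F$ which meets the support of $\sigma$, and they do not visit other components. Any part of the path measure, with the paths possibly shortened, defines a new flow by counting the uses of each edge.

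Call $\alpha$ *anchored* if $\alpha(U)\le\partial_XU$ whenever $\pi(U)\le1/2$. Two anchored measures of equal mass are joined by a flow, and $\Phi\pi$ is anchored. An anchored measure of mass at most $1/2$ is a part of $\pi$. A point $x$ is a *hub of order $k$* if the mass $k$ placed at $x$ is anchored.

### 2.2 Routes

Fix a flow. A *route* is a concatenation of terms of two kinds: paths of the flow, traversed in either direction, and single steps, called *links*. Two links are never consecutive. A measure on routes has *cost* $\Lambda\geq 1$ if the following hold.

1. Each route has at most $\Lambda$ terms.
2. The total use of paths is at most $\Lambda$ times the path measure.
3. The total use of links between $x$ and $y$ is at most $\Lambda Q(x,y)$.

The joint measure of the two endpoints is then *tied* at cost $\Lambda$, and we also say that its marginals are tied. If the final measure of one family of routes is a part of the initial measure of another, we can continue the first family by the second. The costs add.

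A *mixer of strength $w$ and cost $\Lambda$* consists of a flow with $\sigma,\tau\le\pi$, an anchored measure $\alpha$ of mass $w$, and a transition matrix $K$ with $\alpha K=\alpha$. We require that $\alpha(a)K(a,b)$ be tied at cost $\Lambda$ by routes which begin and end with paths, and that, with $\bar\alpha=\alpha/w$,

$$\sum_a\bar\alpha(a)\,\|K(a,\cdot)-\bar\alpha\|_{TV}\le 1/100.\tag{2}$$

A hub $x$ of order $w\le1/2$ gives a mixer of strength $w$ and cost 1, whose only path is the point $x$.

### 2.3 Blocks

Let $\nu$ be a probability on $X$ and let $S\subseteq X$. Call $U\subseteq S$ a *core* if $\nu(U)>3/4$, and *small* if $\nu(U)<1/4$. For $0<k\le1/4$, the pair $(S,\nu)$ is a *block of order $k$* if the following hold.

(B1) If $\partial_SU<k$, then $U$ or $S\setminus U$ is a core.

(B2) If $U\subseteq X$, $\pi(U)\le1/2$, and $\partial_XU<k$, then $\nu(U)<1/4$.

The pair $(X,\pi)$ is a block of order $\Phi/4$. By (B1), a set with cut under $k$ is either small or a core. So if two cores have cuts totaling less than $k$, their intersection is a core. Property (B1) passes to supersets of $S$. It passes to a core with cut $t$ if $k$ is replaced by $k-t$, since a core is not the union of two small sets.

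Two disjoint blocks of order $k$ *touch at order $k$* if $Q(B,B')\ge k$ for all respective cores $B,B'$ with cuts under $k$. These properties persist when $k$ is decreased.

A measure $\alpha$ on $S$ is *attached* to the block if $|\alpha|\le k$ and $\alpha(U)\le\partial_SU$ for every small $U$. Parts and averages of attached measures are attached. By (B1), two attached measures of equal mass are joined by a flow in $S$. By (B2), attached measures are anchored. A *port* between disjoint blocks $S,S'$ is a part of $Q$ on $S\times S'$ whose marginals are attached to $S$ and $S'$.

**Lemma 1** *A block of order $k$ has an attached measure of mass $k/2$. Two blocks which touch at order $k$ have a port of mass $k/4$.*

**Proof:** Take a maximal attached $\lambda$ with $|\lambda|\le k/2$. If $|\lambda|<k/2$, each point lies in a small set $U$ with $\lambda(U)=\partial_SU$. The union of two such sets has cut under $k$, so it is small, and submodularity of the cut gives the same equality for the union. Hence $S$ is small, contrary to (B1).

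Now take such measures $\lambda,\lambda'$ for $S,S'$. We seek a flow from $\lambda$ to $\lambda'$ in $S\cup S'$ which uses no edge from $S'$ to $S$. The cuts for this problem have capacity
$$\lambda(S\setminus B)+\partial_SB+Q(B,B')+\partial_{S'}B'+\lambda'(S'\setminus B').$$
If this were under $k/2$, neither $B$ nor $B'$ would be small. Both would be cores, contradicting touching. So the flow exists. Its restriction $r$ to $S\times S'$ satisfies $r(U\times S')\le\lambda(U)+\partial_SU\le2\partial_SU$ for small $U$, and likewise in $S'$. Thus $r/2$ is a port. $\diamondsuit$

## 3 Proof of Theorem 1

### 3.1 Overview

The grid suggests the exponent. A strip of width $b$, folded to fill the $n\times n$ grid, has length $n^2/b$. A sampler can travel along the strip at constant speed while diffusing across it. The two motions take equally long when $b^2=n^2/b=n^{4/3}$.

In general, we need one flow, to be run forward on one copy and backward on the other. The difficulty is to make two streams of that flow mix. We fold a stream repeatedly. If diffusion never mixes the folds, they are separated by light cuts, and other streams can pass around them. This lets us interleave streams ever more finely, which cannot continue indefinitely.

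### 3.2 Lemmas Used to Prove This Theorem

**Lemma 2** *There is an absolute constant $c_0>0$ such that the following holds if there is no hub of order $c_0k$. Every block $S$ of order $k$ contains two blocks which touch at order $c_0k$. If $S$ touches $T$ and $T'$ at order $k$, where $T=T'$ is allowed, we may require that both new blocks touch $T$ and that at least one touches $T'$, at order $c_0k$.*

**Lemma 3** *There is an absolute constant $C_1$ with the following property. Put $L_k=\log(100N/k)$ and $k'=kL_k^{-C_1}$. Suppose $S$ touches $T$ at order $k$ and there is no hub of order $k'$. Then $S$ contains four disjoint blocks $S',T',S'',T''$ and a flow which avoids them and has $\sigma,\tau\le\pi$, such that:*

1. *$S'$ touches $T'$ and $S''$ touches $T''$, at order $k'$.*
2. *Some measure of mass $(k')^{4/3}$ attached to $T$ is tied, at cost $CL_k$, both to a measure attached to $T'$ and to a measure attached to $T''$.*

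**Lemma 4** *There is a mixer of cost $L^C$ whose strength $w$ satisfies $\Phi^{4/3}\exp(-C(\log L)^2)\le w\le\Phi$.*

Given a flow, a symmetric function $\ell\ge0$ on pairs, and a real function $u$ on $X$, put
$$\mathcal E(u)=\int\big(\max_\gamma u-\min_\gamma u\big)^2\,d\gamma+\sum_{x,y}\ell(x,y)(u(x)-u(y))^2,$$
where $d\gamma$ is the path measure. Write $\rho=\sigma+\tau$. The flow and $\ell$ form a *$(\delta,\Lambda)$-design* if, for all $x$ and $u$,

$$\ell\le\Lambda Q,\quad \sum_y\ell(x,y)\le\Lambda\rho(x),\quad \delta\pi\le\rho\le\Lambda\pi,\quad \delta\,{\rm Var}_\pi(u)\le\Lambda\,\mathcal E(u).\tag{3}$$

**Lemma 5** *If there is a mixer of strength $w\le\Phi$ and cost $\Lambda$, then there is a $(w/(100\Lambda),\,C\Lambda^2)$-design.*

**Lemma 6** *If there is a $(\delta,\Lambda)$-design with $\delta\le1\le\Lambda$, then there is a two-copy sampler with $t_{\rm mix}\le C\Lambda^C\delta^{-1}\log(2/\pi_{\min})$.*

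Lemmas 4, 5, and 6 imply Theorem 1.

### 3.3 Proof of Lemma 2

Call $(U,\nu')$, with $U\subseteq S$, a *sub-block of order $h\le k$* if it satisfies (B1) at order $h$ and every $\nu$-small set $V\subseteq S$ with $\partial_SV<h$ has $\nu'(V)<1/4$. A sub-block inherits (B2), and measures attached to it are attached to $S$.

We give three constructions and then combine them. Each loses a constant factor in the order. In each, $k$ denotes the order of the given objects, $k_1=k/1000$, and $k_2=k_1/1000$. If $c_0$ is small, there is no hub of order $k_1$. So each $x$ lies in a set $U_x\subseteq X$ with $\pi(U_x)\le1/2$ and $\partial_XU_x<k_1$.

**Step 1: $S$ has two disjoint sub-blocks of order $k_2$.**

Write $\partial=\partial_S$. Call a small set *light* if its cut is under $k_1$. The sets $U_x\cap S$ are light. Choose a cover of $S$ by light sets which minimizes the sum of the cuts and, subject to this, the sum of the sizes. Since
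$$\partial(A\setminus B)+\partial(B\setminus A)\le\partial A+\partial B,$$
the cover is a partition. Let $M$ be the total weight of the edges between different classes. Some union of classes has $\nu$-measure in $[1/4,1/2]$, so $M\ge k$.

Color the classes independently and uniformly with two colors, giving sets $X_1,X_2$. The weight of the edges between different classes inside $X_i$ has mean $M/4$ and variance at most $2k_1M$. By Chebyshev's inequality, some coloring makes both weights at least $M/8$. The cuts of the classes in $X_i$ then total at least $\partial X_i+M/4$.

If $\partial W\ge k_1$, define $\nu_W(U)=Q(U\cap W,S\setminus W)/\partial W$. Suppose no such $W\subseteq X_1$ makes $(W,\nu_W)$ a sub-block of order $k_2$. Then for each such $W$ one of the following exists:

* a set $U\subseteq W$ with $\partial_WU<k_2$ and $1/4\le\nu_W(U)\le3/4$;
* a small set $U\subseteq S$ with $\partial U<k_2$ and $\nu_W(U)\ge1/4$.

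Start with the family $\{X_1\}$. While it has a member $W$ with $\partial W\ge k_1$, replace $W$ by $U$ and $W\setminus U$. In the first case, both new cuts are at least $k_1/4$ and their sum is at most $\partial W+2k_2$. In the second, $\partial(W\setminus U)\le\frac34\partial W+k_2$. In either case the sum of the cuts grows by at most $2k_2$, while $\sum(\partial W-k_1/8)^+$ falls by at least $k_1/10$.

The process therefore ends with a cover of $X_1$ whose cuts total at most $1.02\,\partial X_1<\partial X_1+M/4$. By minimality, some member $W$ is not light. It must be a core contained in $X_1$. Then the single light set $S\setminus W$ covers $X_2$, again contradicting minimality. So $X_1$ contains a sub-block, and by symmetry so does $X_2$.

**Step 2: Making sub-blocks touch.**

Let $(U_1,\nu_1),(U_2,\nu_2)$ be disjoint sub-blocks of order $k$. We construct touching sub-blocks $(S_1,\nu_1),(S_2,\nu_2)$, one of which touches $T'$, such that any block outside $S$ touching $U_i$ also touches $S_i$. If no $T'$ is given, omit the references to it. The new order will be $t=k_1/20$.

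Let $\lambda_i$ be attached to $U_i$ with mass $k/2$. Let $\mu_1$ be a part of $\lambda_1$ of mass $k_1$, and let $\mu_2$ be the marginal on $S$ of a port from $T'$ of mass $k_1$. There are flows in $S$ from $\mu_1+\mu_2$ to a part of $\lambda_2/20$. Choose an acyclic one which minimizes the total flow on edges leaving $U_2$.

Let $D$ be the set of points of $U_2$ from which a residual path inside $U_2$ leads to an unsaturated sink. No flow goes from $D$ to $U_2\setminus D$, since it would create a residual edge in the opposite direction. No flow goes from $D$ to $S\setminus U_2$, since some of it could be diverted along a residual path. So paths which reach $D$ stay there.

The edges from $U_2\setminus D$ to $D$ and the sinks in $U_2\setminus D$ are saturated. Thus $\partial_{U_2}D\le2k_1$ and $\lambda_2(U_2\setminus D)\le40k_1$, so $D$ is a core of $U_2$.

If $T'$ touches $(S\setminus D,\nu_1)$ at order $t$, put $S_1=S\setminus D$. Otherwise choose cores $S_1$ of $S\setminus D$ and $B^*$ of $T'$, with cuts under $t$, such that $Q(S_1,B^*)<t$. Put $S_2=S\setminus S_1\supseteq D$. Both sets are sub-blocks of order $t$.

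Let $B_i$ be a core of $S_i$ with cut under $t$. Then $B_1\cap U_1$ is a core of $U_1$ with cut under $2t$, and $B_2\cap D$ is a core of $U_2$ with cut under $2k_1+t$. This proves the assertion about blocks touching $U_i$. It also shows that the paths ending outside $B_2\cap D$ have mass at most $(2k_1+t)/20<k_1/9$.

Among the paths from $\mu_1$, discard those which start outside $B_1$, cross the cut of $B_1$ in $S\setminus D$, cross the cut of $B_2$ in $S_2$, or end outside $B_2\cap D$. Their mass is at most $5t+k_1/9$. Every other path steps directly from $B_1$ to $B_2$. Hence $Q(B_1,B_2)\ge t$, and $S_1$ touches $S_2$.

If $B^*$ was chosen, let $B$ be any core of $T'$ with cut under $t$. Prefix the paths from $\mu_2$ by their port edges. Discard those which start outside $B\cap B^*$, enter $S_1$, cross the cut of $B_2$ in $S_2$, or end outside $B_2\cap D$. Again the mass is at most $5t+k_1/9$. Every other path begins with an edge from $B$ to $B_2$, so $T'$ touches $S_2$.

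**Step 3: Two sub-blocks which both touch $T$.**

Suppose the sub-block $S_1$ touches both $T$ and the sub-block $(S_2,\nu_2)$ at order $k$. Take ports of mass $a=k/4$ to both, and an acyclic flow in $S_1$ from the marginal $\alpha$ of the first to the marginal of the second. Order $S_1$ so that the flow always moves forward.

For an initial segment $W$, let $b(W)$ be the least $Q(U,U')$ over partitions $W=U\cup U'$ with $\alpha(U)\le\alpha(U')\le0.9a$. Then $b(\emptyset)=0$ and $b(S_1)\ge a/10$. Adding a point $x$ to $W$ increases $b$ by less than $k_1$. Indeed, $\alpha(U_x)<k_1$, so we can move all points of $U_x$ to the side of smaller $\alpha$-measure.

Hence some $W$ has $k_1\le b(W)<2k_1$. Take an optimal partition. Since $b(W)>0$, we have $\alpha(W)>0.9a$ and $\alpha(U')>0.45a$.

Put $U_1=U'$, and let $\nu'$ be $\alpha$ restricted to $U'$ and normalized. Suppose $U'$ is divided into $V,V'$, each of $\nu'$-measure at least $1/4$, with $Q(V,U)\ge Q(V',U)$. Moving $V$ to $U$ gives an admissible partition, so $Q(V,V')\ge b(W)/2$. Thus $(U_1,\nu')$ satisfies (B1) at order $k_1/2$. It is a sub-block because $\nu'\le3\alpha/a$. Each of its cores has $\alpha$-measure above $a/3$, so it touches $T$.

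Put $U_2=(S_1\setminus U')\cup S_2$, with the measure $\nu_2$. No path enters $W$ from outside. So the paths avoiding $U'$ have mass at least $a/10-2k_1>10k_1$. Extend them by their port edges at both ends. Given cores of $T$ and $U_2$ with cuts under $k_1/2$, all but mass $3k_1/2$ of these paths start in the first core, end in the second, and do not cross the cut of the second. Hence $U_2$ touches $T$ at order $k_1/2$.

To finish, apply Step 1, then Step 2 with $T$ in place of $T'$, then Step 3, and then Step 2 again. $\diamondsuit$

### 3.4 Proof of Lemma 3

The following lemma says that streams which fail to mix are separated by a light cut.

Suppose the source of a flow is written as $\sigma=\sum_i\sigma_i$, and label the paths accordingly. Choose an endpoint according to $\tau$, and choose two conditionally independent paths ending there. The *impurity* $e$ is the mass of the event that their labels differ.

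**Lemma 7** *Let $\mathcal D$ be a family of disjoint sets such that $F(x,y)+F(y,x)\ge Q(x,y)$ whenever $x,y$ lie in the same member. There are disjoint sets $U_i$ such that all paths, apart from mass $144e$, lie entirely in the set with their label, and*
$$\sum_{D\in\mathcal D}\sum_i\partial_D(D\cap U_i)\le6\sqrt e .$$

**Proof:** Let $h(x)$ be the vector of label probabilities for the backward walk from $x$, with $h=0$ on components having no source. Along the backward walk, $h$ is a martingale whose final value is the unit vector of the label. Its total variance is $\sum_x\tau(x)(1-|h(x)|^2)=e$. Hence
$$\sum_{x,y} F(x,y)\,|h(x)-h(y)|^2\le e.$$
By Doob's inequality, the largest squared distance from $h$ to its final value has integral at most $9e$.

Put $U_i=\{h_i>t\}$ with $1/2<t<3/4$. The assertion about paths follows. If $t$ is uniform, the chance that $x\in U_i$ and $y\notin U_i$ for some $i$ is at most $4|h(x)-h(y)|$. Since $\sum Q\le1$, the Cauchy-Schwarz inequality bounds the expected sum of cuts by $4\sqrt{2e}$. $\diamondsuit$

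The hypothesis of Lemma 7 can be met by adding $Q(x,y)-\max(F(x,y),F(y,x))$ to $F(x,y)$ within each member of $\mathcal D$. This preserves $\sigma$, $\tau$, and the bound $F\le Q$. We call it *adding diffusion*.

**The tree of blocks.** Put $n=\lfloor\log_2N\rfloor+2$, and let $J\ge3$ be an integer. We use a tree with the main path
$$E_{-1},\ E_0,\ A_J^1,\ E_1,\ A_J^2,\ \dots,\ A_J^n,\ E_n,\ T.$$
From $A_J^i$ hangs a path $A_{J-1}^i,\dots,A_0^i,B_0^i$. The node $A_j^i$ has an additional neighbor $B_j^i$ for $1\le j<J$, and $A_0^i$ has an additional neighbor $R^i$. Each of $B_0^i,\dots,B_{J-1}^i,R^i$ has one further leaf as a neighbor.

The nodes with superscript $i$ form *region $i$*. Put $B_J^i=E_{i-1}$ and $A_{J+1}^i=E_i$. Observe that each $B_j^i$ and each $R^i$ has a neighbor on the side away from $T$.

Lemma 2 can replace a node of degree at most two by two consecutive nodes. It can also give such a node a new leaf: keep in place a new block which touches both neighbors. These operations can be performed on pairwise nonadjacent nodes at once.

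Grow the main path first, then the side paths, and then the remaining nodes. This takes $O(\log(Jn))$ rounds. So the tree is realized by $T$ and disjoint blocks inside $S$, with adjacent blocks touching at order $4\kappa$, where $\kappa=k(Jn)^{-C}$. Fix a port of mass $\kappa$ for each edge of the tree.

Choose the least $J\ge3$ with
$$8^J\kappa\ge2^{11}J^2,\tag{4}$$
and put $f=\kappa/2^{J+1}$ and $w=f/300$. Then $J\le CL_k$ and $2^J\le C(J^2/\kappa)^{1/3}$. For large $C_1$, we have $k'\le\kappa$ and $(k')^{4/3}\le w/4$. In particular, the hypothesis on hubs justifies every use of Lemma 2.

A flow *between ports* means a flow between the inner marginals of parts of those ports. Its paths can be extended by port edges at both ends. Within one block, parts of ports having equal mass can be joined by a flow.

**Folding.** Fix a region and omit its superscript. Call a flow *layered* if its points lie in disjoint layers, with the source in the first and the sink in the last, and each edge used stays in a layer or goes to the next one.

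We claim that either the lemma holds or, for $0\le j\le J$, there is a layered flow with the following properties.

(a) It goes from the port $B_jA_j$ to the port $A_jA_{j+1}$, and lies in $A_0,\dots,A_j,B_0,\dots,B_{j-1}$.

(b) Its value is $f_j\ge\kappa/2^j-288w$, and its total use of each port is a part of that port.

(c) It meets $A_0$ in $2^j$ whole layers, called *cells*. Each cell is traversed between the ports $B_0A_0$ and $A_0A_1$, in one direction or the other.

(d) The cuts of the cells in $A_0$ total at most $6j\sqrt w$.

For $j=0$, take a flow of value $\kappa$ in the single cell $A_0$.

Given the flow for $j-1$, extend it through $A_j$, sending half to the port $A_jB_j$ and half to the port $A_jA_{j+1}$. Reverse it, label its paths by these two ports, and add diffusion in the cells.

Suppose the impurity is at least $w$. Then pairs of paths with a common endpoint, the first from $A_{j+1}$ and the second from $B_j$, have mass at least $w/2$. Using port edges as links, they tie one measure attached to $A_{j+1}$ to measures attached to $B_{j-1}$ and to $B_j$. Extend the routes from $A_{j+1}$ to $T$ by a flow in each intermediate block. This proves the lemma with $T'=B_{j-1}$ and $T''=B_j$, and with $S',S''$ their neighbors away from $T$.

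Otherwise apply Lemma 7. The paths lying in the set with their label define two layered flows on disjoint sets. Scale both to the value $f_j=f_{j-1}/2-144w$. Join their ends by a flow in $B_{j-1}$, and reverse the one from $A_{j+1}$. Each old cell gives two new ones, and their total cut increases by at most $6\sqrt w$. This proves the claim.

We may now assume that every region has a folded flow with $j=J$. Scale it to the value $f$.

**Crossbars.** A *crossbar of mesh $q$* in a region consists of at most $N$ measures $\beta_r$, each of mass at most $q$, whose sum has mass $f$ and is a part of the port $A_0A_1$. We require that, for every set $I$ of indices, there be two flows on disjoint subsets of $A_0$. One goes from the port $B_0A_0$ to $\sum_{r\in I}\beta_r$, and the other from the port $RA_0$ to $\sum_{r\notin I}\beta_r$.

Region 1 has a crossbar of mesh $f$ consisting of one measure. We show that a crossbar of mesh $q$ in region $i-1$ yields either the lemma or a crossbar of mesh $q/2$ in region $i$. Since $f/2^{n-1}<f/N$, the second outcome cannot occur every time.

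Send $\sum\beta_r$ through $A_1^{i-1},\dots,A_J^{i-1},E_{i-1}$ to the beginning of the folded flow of region $i$, and continue along that flow. Label paths by $r$, and add diffusion in the cells of region $i$.

Suppose the impurity is at least $w$. Choosing $I$ at random shows that, for some $I$, the pairs of paths with first label in $I$ and second label outside $I$ have mass at least $w/4$. Continue them backward by links and by paths of the two crossbar flows. This ties one measure attached to $E_i$ to measures attached to $B_0^{i-1}$ and $R^{i-1}$. The lemma follows as before.

Otherwise apply Lemma 7. The paths lying in the set with their label have mass at least $f/2$, and each passes through all $2^J$ cells. Call the nonempty intersections of the cells with the sets $U_r$ *subcells*. These paths give a flow of value at most $q$ in each subcell $D$. After reversal if necessary, it goes from the port $B_0A_0$ to a part $\beta'_D$ of the port $A_0A_1$. The total value $V$ and the total cut $M$ of the subcells in $A_0$ satisfy
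$$V\ge2^{J-1}f,\qquad M\le6(J+1)\sqrt w\le J\sqrt f\le4^Jf/32.$$
The last inequality is (4).

Take a flow in $A_0$ from the port $RA_0$ to $\sum_D\beta'_D$. Select each subcell independently with probability $p=8/2^J$. Keep a path of this flow if it ends in a selected subcell and meets no other selected subcell. A path must leave every subcell it meets except its last. So the expected mass kept is at least
$$pV-p^2M\ge4f-2f=2f.$$
Fix a selection with at least this much mass, and let $\beta_D\le\beta'_D$ be the measure of the kept paths ending in $D$.

For $D\in I$, supply $\beta_D$ from $B_0$ inside $D$. For $D\notin I$, supply it from $R$ along the kept paths. Only selected subcells are involved, so the two resulting flows are disjoint. Scaling the total mass down to $f$ gives a crossbar of mesh $q/2$. This completes the proof of Lemma 3. $\diamondsuit$

### 3.5 Proof of Lemma 4

Let $m=2^d$ be of order $L^2$, with a sufficiently large constant. Put $k_0=c_0\Phi/4$ and $k_{j+1}=k_jL_{k_j}^{-C_1}$. Since $d\le C\log L$, we have $L_{k_j}\le CL$ for $j\le d$, and hence
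$$k_d\ge\Phi\exp(-C(\log L)^2).$$
A hub of order $k_d$ would give the required mixer, so assume there is none.

By Lemma 2, $X$ contains blocks $S,T$ touching at order $k_0$. Apply Lemma 3 to them, then to both resulting pairs, and so on for $d$ generations. Scale all the tied measures to the mass $w=k_d^{4/3}$. Each intermediate block $T'$ or $T''$ carries two attached measures, one from each adjacent generation. Join them by a flow in that block.

We obtain an anchored measure $\alpha$ on $T$ and $m$ disjoint unused blocks $H_1,\dots,H_m$. For each $i$, the measure $\alpha$ is tied at cost $CdL$ to a measure attached to $H_i$. Add one-point paths in $T$ with measure $\alpha$, to be placed at the ends of routes.

Suppose $\alpha=\alpha'+\alpha''$ with $|\alpha'|=|\alpha''|$. Carry both halves to $H_i$ along their routes, and join their images by a flow in $H_i$. This ties some coupling $\gamma_i$ of $\alpha'$ and $\alpha''$. Define $K_i$ by
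$$\alpha(x)K_i(x,y)=\tfrac12\big(\alpha(x)1_{x=y}+\gamma_i(x,y)+\gamma_i(y,x)\big).$$
Then $K=K_m\cdots K_1$ preserves $\alpha$, and $\alpha(a)K(a,b)$ is tied at cost $CmdL$. It remains to choose the halves so that (2) holds. We follow [12].

Before step $i$, define vectors $\psi_x\in L^2(\bar\alpha)$ and a number $\Psi$ by
$$\psi_x=\frac{K_{i-1}\cdots K_1(x,\cdot)}{\bar\alpha(\cdot)}-1,\qquad\Psi=\sum_x\bar\alpha(x)\|\psi_x\|^2.$$
Initially $\Psi\le N$. By convexity, step $i$ lowers $\Psi$ by at least $\frac14E\|\psi_x-\psi_y\|^2$, where $(x,y)$ has law $2\gamma_i/w$.

Let $\xi_x$ be the inner product of $\psi_x$ with a standard Gaussian vector. It has $\bar\alpha$-mean zero. The Paley-Zygmund inequality gives $\sum\bar\alpha(x)\xi_x^2\ge\Psi/2$ with probability at least $1/12$. With probability at least $0.99$,
$$(\xi_x-\xi_y)^2\le CL\|\psi_x-\psi_y\|^2\quad\text{for all }x,y.$$
Fix $\xi$ with both properties, and halve $\alpha$ at a median of $\xi$. Every coupling of the halves has $E(\xi_x-\xi_y)^2\ge2\sum\bar\alpha(x)\xi_x^2\ge\Psi$.

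So each step multiplies $\Psi$ by at most $1-c/L$. After $m$ steps, $\Psi\le10^{-4}$, which implies (2). $\diamondsuit$

### 3.6 Proof of Lemma 5

We must connect every point to the mixer without a further copy. Where the connections cross the mixer, we shall remove the mixer. A fixed point argument limits the damage.

**The fixed point.** Put $\delta=w/100$. Let $\mathcal K$ be the set of pairs $(\iota,g)$ of the following kind. The measure $\iota$ is a part of $\alpha$ of mass $w/2$. The measure $g$ is on simple paths, has initial measure $\delta\pi$ and final measure $\iota/50$, and uses each edge at most $Q$ times. The set $\mathcal K$ is compact and convex. Every such $\iota$ occurs in it, because $\delta\pi$ and $\iota/50$ are anchored.

For $t\in[0,2]^X$, put $p=\min(t,1)$ and $q=\min(2-t,1)$. Consider two kinds of particles.

* *Runners* start with measure $\iota$ and follow two successive routes of the mixer. Whenever one of their paths visits $x$, including at its first point, they are removed with probability $p(x)$. Let $v(x)$ be the total mass of visits to $x$, counting visits at which removal occurs.
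* *Scouts* follow the paths of $g$. A scout stops at the last point of its path, and stops at each earlier point $x$ with probability $q(x)$. Let $d(x)$ be the mass stopped at $x$.

Observe that $\iota\le v\le2\Lambda m$, with $m$ as in Section 2.1, and that $|d|=\delta$ and $d\le2\pi$. Let $r(a)$ be the probability of removal during one route from $a$, and put $e(a)=r(a)+\|K(a,\cdot)-\bar\alpha\|_{TV}$. The functions $v,d,e$ are continuous in $(\iota,g,t)$.

Apply Kakutani's theorem to the following correspondence. Replace $(\iota,g)$ by any minimizer of $\sum\iota(a)e(a)$ over $\mathcal K$. Replace $t$ by $t+d-pv$, truncated to $[0,2]$. At a fixed point,
$$d=pv.\tag{5}$$
This is immediate where $0\le t<2$. Where $t=2$, the fixed point gives $d\ge v$, while $q=0$ gives $d\le\iota/50\le v$.

By (5), the runners removed have total mass $\delta$. Together with (2), this shows that the starting measure of the second route is within $3\delta$ of $\alpha/2$ in $\ell^1$. Hence $\delta\ge\frac12\sum\alpha(a)r(a)-3\delta$, and so $\sum\bar\alpha(a)e(a)\le0.09$. The points with $e\le1/4$ carry more than half of $\alpha$. By minimality,
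$$e(a)\le1/4\quad\text{whenever }\iota(a)>0.\tag{6}$$

**The design.** Let $Z=\{p=1\}$. Runners are removed on reaching $Z$, and scouts stop on reaching $X\setminus Z$. In particular, $d\ge\delta\pi$ outside $Z$.

On $X\setminus Z$, retain the flow $F$ of the mixer, with the source and sink
$$\sigma'(x)=\sigma(x)+F(Z,x)+\varphi(x),\qquad\tau'(x)=\tau(x)+F(x,Z)+\varphi(x),$$
where $\varphi=d/(2\Lambda)\le pm$. On $Z$, use the flow defined by the scouts starting there, each followed until it stops or is about to leave $Z$. Its source is $\delta\pi$. Its sink at $x$ is $d(x)$ plus the mass of the scouts leaving $Z$ from $x$. The combined flow has $\delta\pi/\Lambda\le\rho\le C\pi$.

Let $\ell(x,y)$ be the total mass of the following steps between $x$ and $y$, in either direction: links taken by runners, other steps of runners into $Z$, and steps of scouts out of $Z$. Then $\ell\le C\Lambda Q$.

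At $x\notin Z$, these three kinds of steps have masses at most
$$2\Lambda(\sigma+\tau)(x),\qquad2\Lambda\big(F(x,Z)+F(Z,x)\big),\qquad d(x).$$
The first bound holds because each link lies between two paths. At $x\in Z$, the arriving runners have mass at most $v(x)=d(x)$, and the departing scouts are counted in the sink. Thus $\sum_y\ell(x,y)\le C\Lambda\rho(x)$ everywhere.

**The variance inequality.** Outside $Z$, the walk of the new flow is the old walk, stopped before entering $Z$ and also stopped at each visit with probability $\varphi/(m+\varphi)\le p$. The same holds for the reversed walks. Couple these extra stops with the removals.

Then each portion of a path which a runner traverses outside $Z$ is contained in a path of the new flow. The new paths are used at most $4\Lambda$ times their measure. A runner's trajectory consists of at most $C\Lambda$ such portions and steps counted in $\ell$. By the Cauchy-Schwarz inequality,
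$$\int\max_z\,(u(z)-u(a))^2\le C\Lambda^2\mathcal E(u),\tag{7}$$
where the integral is over runners, $a$ is the starting point, and $z$ ranges over the points reached.

By (6), runners from any two points of the support of $\iota$ can be coupled to complete their first routes at the same point with probability at least $1/2$. So (7) gives
$$\sum_a\iota(a)(u(a)-u_0)^2\le C\Lambda^2\mathcal E(u),$$
where $u_0$ is the $\iota$-average of $u$. By (5) and (7), the same bound holds with $d$ in place of $\iota$.

Outside $Z$, we have $\delta\pi\le d$. On $Z$, a path of the new flow followed by at most one step counted in $\ell$ carries $\delta\pi$ to a part of $d$. Therefore $\delta\,{\rm Var}_\pi(u)\le C\Lambda^2\mathcal E(u)$. $\diamondsuit$

### 3.7 Proof of Lemma 6

Put $\eta=1/(16\Lambda)$. For $x\ne y$, define
$$\begin{aligned}
\tilde Q((+,x),(+,y))&=\eta\,(F(x,y)+\ell(x,y)),&\quad \tilde Q((+,x),(-,x))&=\eta\,(\tau+\rho)(x),\\
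\tilde Q((-,x),(-,y))&=\eta\,(F(y,x)+\ell(x,y)),&\quad \tilde Q((-,x),(+,x))&=\eta\,(\sigma+\rho)(x).
\end{aligned}$$
The totals leaving $(+,x)$ and $(-,x)$ are equal and are at most $\pi(x)/4$. Assign the rest of $\tilde\pi$ to holding. This gives a lazy chain satisfying (1).

**Oscillation along paths.** Put $Au(x)=\sum_yF(x,y)(u(y)-u(x))$. We claim that
$$\int(\max_\gamma u-\min_\gamma u)^2d\gamma\le C\sum_{x,y} F(x,y)(u(y)-u(x))^2+C\sum_x\frac{Au(x)^2}{\rho(x)}.\tag{8}$$
Along a path, $u$ is a martingale plus the partial sums of $Au/m$. Doob's inequality bounds the martingale by the first sum in (8).

For the other contribution, put $z=|Au|/\rho$, so that $|Au|/m=z\tau/m+z\sigma/m$. The ratio $\tau/m$ is the conditional probability of stopping. The dual form of Doob's inequality states that
$$E\Big(\sum_i E(\xi_i\mid\mathcal F_i)\Big)^2\le4E\Big(\sum_i\xi_i\Big)^2\quad\text{for }\xi_i\ge0.$$
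So the sum of $z\tau/m$ along the path has squared integral at most $4\sum\tau z^2$. The reversed walk gives $4\sum\sigma z^2$ for the sum of $z\sigma/m$. This proves (8).

**The inverse of the generator.** Work with mean-zero functions in $L^2(\tilde\pi)$. For such a function $\phi$, put
$$r=(I-\tilde P)\phi,\qquad \mathcal D(\phi)=\langle\phi,r\rangle=\tfrac12\sum\tilde Q(s,s')(\phi(s)-\phi(s'))^2.$$
Let $u=\phi(+,\cdot)$ and $u^-=\phi(-,\cdot)$. Then
$$-\frac{\pi(x)r(+,x)}{2\eta}=Au(x)+\sum_y\ell(x,y)(u(y)-u(x))+(\tau+\rho)(x)(u^-(x)-u(x)).$$
By (3) and the Cauchy-Schwarz inequality, $\sum(Au)^2/\rho\le C\Lambda^C(\mathcal D(\phi)+\|r\|^2/\delta)$. By (8) and (3), a bound of the same form holds for $\delta\,{\rm Var}_\pi(u)$. Also,
$$\mathcal D(\phi)\ge\eta\delta\sum_x\pi(x)(u(x)-u^-(x))^2.\tag{9}$$
Hence $\delta\|\phi\|^2\le C\Lambda^C(\|\phi\|\|r\|+\|r\|^2/\delta)$. It follows that
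$$G:=\|(I-\tilde P)^{-1}\|\le C\Lambda^C/\delta.$$

**Convergence.** Let $\Theta\phi(s)=\phi(\bar s)$ and $\phi_t=\tilde P^t\phi$. By (1), $\tilde P^*=\Theta\tilde P\Theta$. By laziness, $\|(I+\tilde P)^{-1}\|\le1$. Therefore
$$\sum_{t<T}\langle\phi_t,\Theta\phi_t\rangle=\Big\langle\phi,\Theta\sum_{t<T}\tilde P^{2t}\phi\Big\rangle\le2G\|\phi\|^2.$$
Laziness also gives $\mathcal D(\phi_t)\le\|\phi_t\|^2-\|\phi_{t+1}\|^2$. So (9) yields
$$\sum_{t<T}\big(\|\phi_t\|^2-\langle\phi_t,\Theta\phi_t\rangle\big)\le\frac{\|\phi\|^2}{2\eta\delta}.$$
Add the two bounds. Since $\|\phi_t\|$ is nonincreasing, $\|\tilde P^T\|\le1/2$ on mean-zero functions for some $T\le C\Lambda^C/\delta$. The bound on $t_{\rm mix}$ follows. This proves Lemma 6 and completes the proof of Theorem 1. $\diamondsuit$

## 4 Proof of Theorem 2

### 4.1 The Conductance

The normalizing constant of $\pi$ is of order $n^2$, and every edge has an endpoint of weight 1. So the Metropolis algorithm has $Q(x,y)$ of order $n^{-2}$ on every edge. Any chain with stationary marginal $\pi$ has flow at most $q:=n^{-2}$ across an edge in each direction. Each side of the square has probability at least $c$.

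Join a point $x$ with law $\pi$ to an independent uniform point by moving first horizontally and then vertically. Reverse this order if $x$ is in the top or bottom row. Each edge is used with probability at most $C/n$. Joining two independent points with law $\pi$ through the same uniform point shows that at least $cn\,\pi(U)\pi(X\setminus U)$ edges leave any set $U$. Hence $\Phi\ge c/n$.

### 4.2 Two Currents

Take a chain as in the last sentence of the theorem; by (1), this includes all two-copy samplers. Let $\hat\pi$ and $\hat Q$ be its stationary distribution and flows, and assume $t_{\rm mix}<\infty$.

Let $h_1(s)$ be the probability of reaching the right side before the left side. Define $h_2$ in the same way for the top and bottom. Put
$$J_i(x,y)=\sum_{\epsilon,\epsilon'}\Big[\hat Q((\epsilon,x),(\epsilon',y))\,h_i(\epsilon',y)-\hat Q((\epsilon',y),(\epsilon,x))\,h_i(\epsilon,x)\Big].$$
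The current $J_i$ is antisymmetric. Since $h_i$ is harmonic away from its two sides, $J_i$ has zero divergence there. Its total strength from one side to the other is
$$I_i=\tfrac12\sum_{s,s'}\hat Q(s,s')(h_i(s)-h_i(s'))^2.\tag{10}$$

The number $I_1$ is also the stationary probability of being on the left side and making the next visit to the two sides on the right. For $t=Ct_{\rm mix}$, the stationary chain is on the left at time 0 and on the right at time $t$ with probability at least $c$. That probability is at most $tI_1$. Thus
$$I_1,I_2\ge c/t_{\rm mix}.\tag{11}$$

### 4.3 A Planar Identity

Attach outward half-edges to the boundary, so that every point has four edges. Extend $J_1$ along the left and right half-edges, and $J_2$ along the top and bottom ones, to make both divergence-free at every point. By planarity, $J=(J_1,J_2)$ is the gradient of a map from the dual grid to $\mathbf R^2$.

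The outer boundary of the dual grid maps to a rectangle with sides $I_1$ and $I_2$. The dual square around $x$ maps to a quadrilateral whose side vectors are the four values $J(x,y)$. Signed areas add, so the signed areas of these quadrilaterals total $\pm I_1I_2$.

Write $h=(h_1,h_2)$ and
$$D(x)=\sum_{\epsilon}\sum_{s'}\hat Q((\epsilon,x),s')\,|h(s')-h(\epsilon,x)|.$$
Let $\gamma_\epsilon$ be the net flow from $(\epsilon,x)$ to the two states over a neighbor $y$. By hypothesis, $\gamma_++\gamma_-=0$. Hence
$$\big|J(x,y)-\gamma_+\,(h(+,x)-h(-,x))\big|\le D(x).$$
This is where the restriction to two copies enters: all the currents at $x$ are nearly parallel.

If $x$ is not a corner, at least three side vectors lie within $D(x)$ of one line through the origin. The four vectors sum to zero, so all lie within $3D(x)$ of it. Each has length at most $Cq$. So the signed area at $x$ is at most $CqD(x)$ in absolute value. At a corner it is at most $Cq^2$. By (10) and the Cauchy-Schwarz inequality,
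$$I_1I_2\le Cq\big(\sqrt{I_1}+\sqrt{I_2}\big)+Cq^2.$$
It follows that $\min(I_1,I_2)\le Cq^{2/3}=Cn^{-4/3}$. Together with (11), this proves the theorem. $\diamondsuit$

## 5 Questions for Further Study

The factor $\exp(C(\log L)^2)$ arises because Lemma 3 is applied for order $\log L$ generations. A different arrangement of the blocks might reduce it to a power of $L$. One may also ask whether the sampler can be found in time polynomial in $N$; the proof uses optimal cuts and a fixed point theorem.

Theorem 2 covers two-copy lifts in the sense of [2], which use every edge exactly as often as $P$ does. Theorem 1 provides only the inequality in (1). It would be interesting to know whether, for lazy $P$, the exponent $4/3$ can always be attained with equality.
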